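\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}

\begin{document}

\title{Online Top-$k$-Position Monitoring:\\ A Short Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ nodes each observe a stream of natural numbers, and that a
coordinator with a broadcast channel must always know which $k$ nodes hold the
largest values. M\"acker, Malatyali and Meyer auf der Heide gave a randomized
algorithm whose expected number of messages is within a factor
$\bigO{(\log\Delta+k)\log n}$ of an optimal filter-based offline algorithm,
where $\Delta$ is the largest gap between the values of rank $k$ and $k+1$.
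We give a short, self-contained proof in the same model. One protocol both
selects the top $k$ nodes and detects filter violations, and one symmetry
argument bounds its cost in both roles. The proof yields the sharper factor
$\bigO{k\log n+\log\Delta}$, which was previously obtained from two separately
analyzed protocols.
\end{abstract}

\section{Introduction}
We study a system of $n$ nodes and one coordinator. In every time step each node
privately observes a number. Nodes can send messages to the coordinator, which
can answer one node or broadcast to all. In \emph{Top-$k$-Position Monitoring},
the coordinator must know after every step which $k$ nodes hold the largest
numbers, and the cost is the number of messages.

A typical example is a base station that tracks the $k$ hottest of many sensors.
Most changes in temperature do not affect the answer. The coordinator therefore
gives each node an interval, called a \emph{filter}, inside which its value may
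move without being reported.

M\"acker, Malatyali and Meyer auf der Heide~\cite{mmm15} introduced the problem.
Their main theorem gives a randomized online algorithm that is
$\bigO{(\log\Delta+k)\log n}$-competitive, in expectation, against an offline
algorithm that chooses filters optimally. Here $\Delta$ is the maximum over time
of the gap between the $k$-th and the $(k+1)$-st largest value. We give a simpler
proof of this theorem. Its probabilistic part rests on the fact that at most $m$
of $b$ interchangeable nodes can be among the first $m$ to act.

\subsection{Related Work}
The model is that of Cormode, Muthukrishnan and Yi~\cite{cmy}, with a broadcast
channel. The filters are those of Zhang et al.~\cite{zhang}. Yi and
Zhang~\cite{yi} studied tracking problems by competitive analysis, and Lam, Liu
and Ting~\cite{lam} analyzed filters whose boundaries are placed at midpoints.

The proof in~\cite{mmm15} combines midpoints with a protocol for the maximum in
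which nodes send with doubling probabilities. It bounds by induction the
probability that a node is still active in a given round, and then evaluates a
double sum over nodes and rounds. The protocol is run $k+1$ times to select the
top nodes, and up to three times to handle a violation.

Closest to our proof is the same authors' later
paper~\cite[Corollary~3.3]{mmm16}. They observe that it suffices to hear from
\emph{one} violating node, and obtain the ratio $\bigO{k\log n+\log\Delta}$.
This uses the maximum protocol together with an existence protocol, whose cost
is bounded by comparing a sum with an integral. Bemmann et al.~\cite{bemmann}
analyze a variant of the existence protocol in the same way. Biermeier et
al.~\cite{biermeier} select the top $k$ values with $\bigO{k+\log n}$ expected
messages by a recursive search on random heights. Using their protocol
in~\cite{mmm16} lowers the ratio to $\bigO{k+\log n+\log\Delta}$, again with two
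separate analyses. See also Malatyali's thesis~\cite{thesis}.

Our argument draws on three familiar ideas. In a random order, a given item is
among the first $m$ of $b$ items with probability $m/b$, as in reservoir
sampling~\cite{vitter}. Tirthapura and Woodruff~\cite{tw} silence nodes by
telling them the $m$-th best key received so far. Finally, a tie among geometric
variables can be broken by moving one variable a single step, at the price of a
constant factor in probability; compare Linial and Saks~\cite{ls}.

\subsection{Our Contribution}
Our contribution is Lemma~\ref{le:send}. We extend the maximum protocol
of~\cite{mmm15} to find the $m$ largest of a collection of keys, where keys may
be equal. If $b$ keys are at least as large as that of a given node, the lemma
says that this node sends with probability at most $1/n+2m/b$. Distinct keys
give top-$k$ selection in a single run, and equal keys give the existence
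protocol. The lemma thus replaces both earlier analyses. Its proof never
estimates the probability that a node survives a round, so it needs no
induction, geometric series or integral (Sect.~\ref{sec:protocol}).

The reduction from monitoring to these two tasks is due to~\cite{mmm16}, and we
prove it in full (Sect.~\ref{sec:alg}). The result is the ratio
$\bigO{k\log n+\log\Delta}$ in the model of~\cite{mmm15}, which implies the
bound stated there. We also check that the proof applies to the original
algorithm of~\cite{mmm15}. The ratio itself is not new.

\section{Model and Techniques}\label{sec:model}
The nodes are numbered $1,\dots,n$. At each of finitely many times $t$, node $i$
observes $v_i^t\in\mathbb N$; we drop $t$ when it is the current time. As
in~\cite{mmm15}, the values at any one time are distinct (ties are treated at
the end of Sect.~\ref{sec:protocol}). The \emph{top-$k$ set} consists of the
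nodes with the $k$ largest values. We assume $1\le k<n$, since $k=n$ needs no
communication. We write $w_1^t>\dots>w_n^t$ for the sorted values and put
$\Delta=\max_t(w_k^t-w_{k+1}^t)$. Logarithms are binary, and
$H_n=\sum_{b=1}^n 1/b$.

Between two time steps, the nodes and the coordinator may communicate in
synchronous rounds. Every message, including a broadcast, costs one unit, and
silence is free. The length of a message is logarithmic in $n$ and the largest
current value. A node stores a constant number of integers, compares integers,
and flips coins with success probabilities of the form $2^r/n$.

\subsection{Filters \& Competitive Analysis}
\begin{definition}
A \emph{set of filters} at time $t$ consists of intervals $F_i\ni v_i^t$ such
that all vectors in $F_1\times\dots\times F_n$ with distinct entries have the
same top-$k$ set.
\end{definition}

A \emph{filter-based} algorithm has a set of filters in place at the end of
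every time step. Let $OPT$ be the least cost of such an algorithm that knows the
input in advance. We only use that it pays at least one message for its initial
filters and for each step in which it changes them. An online algorithm is
\emph{$c$-competitive} if its expected cost on every input is at most
$c\cdot OPT$.

\begin{lemma}\label{le:separator}
Suppose that the same set of filters is in place at all times in $[t,t']$, and
let $S$ be its top-$k$ set. Then some integer $c^*$ satisfies
$v_i^s\ge c^*\ge v_j^s$ for all $i\in S$, $j\notin S$ and $s\in[t,t']$.
\end{lemma}
\begin{proof}
Let $c^*=v_j^u$ be the largest value observed outside $S$ during $[t,t']$, and
suppose that $v_i^s<c^*$ for some $i\in S$ and $s\in[t,t']$. Give the nodes of
$S'=(S\setminus\{i\})\cup\{j\}$ their values from time $u$, which are at least
$c^*$. Give the other nodes their values from time $s$, which are at most
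$v_i^s$. These values are distinct and lie in the filters, but their top-$k$ set
is $S'\ne S$, a contradiction.
\end{proof}

\section{Filter-Based Monitoring by Binary Search}\label{sec:alg}
The online algorithm fixes the current top-$k$ set $S$ and searches for the
number $c^*$ of Lemma~\ref{le:separator}. When no candidate is left, it starts
again.

\begin{definition}
Node $i$ \emph{refutes} an integer $c$ if $i\in S$ and $v_i<c$, or if
$i\notin S$ and $v_i>c$.
\end{definition}

We use two subroutines, both supplied by the protocol of
Sect.~\ref{sec:protocol}.
\begin{itemize}
\item \textsc{Select} tells the coordinator the $k+1$ largest values and their
holders, and tells each node whether it is in the top-$k$ set.
\item \textsc{Detect}$(\theta)$ gives the coordinator a node that refutes
$\theta$, together with its value. If there is no such node, no message is sent.
\end{itemize}

\begin{algorithm}[ht]
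\caption{One phase of Top-$k$-Position Monitoring}\label{alg:monitor}
\begin{algorithmic}[1]
\State run \textsc{Select}; $S\gets$ the top-$k$ set;
       $C\gets[w_{k+1},w_k]\cap\mathbb Z$
\While{$C\neq\emptyset$}
  \State broadcast $\theta\gets\lfloor(\min C+\max C)/2\rfloor$
  \State run \textsc{Detect}$(\theta)$ now and in each later time step, until it
         returns a node
  \State delete from $C$ all candidates that this node refutes
\EndWhile
\State begin the next phase in the current time step
\end{algorithmic}
\end{algorithm}

A broadcast value $\theta$ is at first only a query. A time step ends when
\textsc{Detect}$(\theta)$ is silent. The filters are then $[\theta,\infty)$ for
the nodes in $S$ and $(-\infty,\theta]$ for the others.

\begin{theorem}\label{th:reduction}
Suppose that, whatever happened before, a call of \textsc{Select} has expected
cost at most $A$ and a call of \textsc{Detect} has expected cost at most $D$.
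Then Algorithm~\ref{alg:monitor} is correct and
$\bigl(A+(D+1)(1+\log(\Delta+1))\bigr)$-competitive.
\end{theorem}
\begin{proof}
When a time step ends, no node refutes $\theta$. Hence $S$ is the top-$k$ set
and the intervals above form a set of filters.

A node that refutes $\theta$ also refutes every candidate on one side of
$\theta$, so each iteration at least halves $|C|$. Initially $|C|\le\Delta+1$.
A phase therefore has at most $1+\log(\Delta+1)$ iterations, each with one
broadcast of $\theta$ and at most one non-silent call of \textsc{Detect}. Given
the past, its expected cost is at most $A+(D+1)(1+\log(\Delta+1))$.

It remains to show that there are never more than $OPT$ phases. Consider a phase
that begins at time $t$ and ends at time $t'$. If the offline algorithm kept the
same filters throughout $[t,t']$, then $c^*$ from Lemma~\ref{le:separator} would
lie in the initial set $C$ and would never be deleted. So it changes its filters
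at some time in $(t,t']$. In particular $t'>t$, so every time step terminates.
The intervals $(t,t']$ of different phases are disjoint, and the initial filters
pay for the last, unfinished phase.
\end{proof}

\section{One Protocol for Selection and Detection}\label{sec:protocol}
We now fix a time step. Some of the nodes are \emph{participants}, and each
participant $i$ has an integer \emph{key} $x_i$. Keys may be equal. In
Algorithm~\ref{alg:report}, each participant picks a random round, its
\emph{slot}. It sends in that round unless $m$ keys at least as large as its own
have already been received. Let $L=\lceil\log n\rceil$ and
$p_r=\min\{1,2^r/n\}$, so that $p_L=1$.

\begin{algorithm}[ht]
\caption{\textsc{Report}$(m)$}\label{alg:report}
\begin{algorithmic}[1]
\State each participant $i$ flips fresh coins with success probabilities
       $p_0,p_1,\dots,p_L$, and takes the index of its first success as its slot
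       $\tau_i$
\State $\beta\gets-\infty$ \Comment{known to all without a message}
\For{round $r\gets0$ to $L$}
  \State each participant with $\tau_i=r$ and $x_i>\beta$ sends $(i,v_i,x_i)$
  \If{a key arrived in this round and at least $m$ have arrived in total}
    \State broadcast $\beta\gets$ the $m$-th largest key received, with
           multiplicity
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If the participants acted one at a time in random order, a node of rank $b\ge m$
would send with probability $m/b$. The next lemma shows that using only $L+1$
rounds loses little more than a factor of two.

\begin{lemma}\label{le:send}
Let $i$ be a participant, let $B$ be the set of participants with key at least
$x_i$, including $i$, and let $b=|B|$. If $b\le m$, then $i$ sends. In general,
\[
  \Pr[i\text{ sends}]\le\frac1n+\frac{2m}{b}\enspace.
\]
\end{lemma}
\begin{proof}
Node $i$ is silent if and only if at least $m$ nodes of $B$ have a slot before
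$\tau_i$. Indeed, if $\beta\ge x_i$ at the start of round $\tau_i$, then $m$
nodes of $B$ have already sent. Conversely, if $m$ nodes of $B$ have earlier
slots, then either all of them sent or one was stopped by $\beta$. As $\beta$
never decreases, both cases give $\beta\ge x_i$. This proves the first claim.

Call $j\in B$ \emph{early} if fewer than $m$ other nodes of $B$ have a slot at
most $\tau_j$. At most $m$ nodes are early, since among any $m+1$ nodes, one with
the latest slot is not. The slots are independent and identically distributed,
so by symmetry $\Pr[i\text{ is early}]\le m/b$.

Let $q_r$ be the probability that fewer than $m$ nodes of $B\setminus\{i\}$ have
a slot at most $r$. Given $\tau_i=r$, node $i$ is early with probability $q_r$,
and for $r\ge1$ it sends with probability $q_{r-1}$. The probabilities
$\pi_r=\Pr[\tau_i=r]=p_r\prod_{s<r}(1-p_s)$ satisfy $\pi_0=1/n$ and
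$\pi_r\le2\pi_{r-1}$. Hence
\[
  \Pr[i\text{ sends}]
  =\pi_0+\sum_{r=1}^{L}\pi_rq_{r-1}
  \le\frac1n+2\sum_{r=0}^{L}\pi_rq_r
  =\frac1n+2\Pr[i\text{ is early}]\enspace.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:protocol}
Algorithm~\ref{alg:report} implements \textsc{Select} with $A=4(k+1)H_n+3$ and
\textsc{Detect} with $D=6$.
\end{theorem}
\begin{proof}
Every broadcast of $\beta$ follows a message in the same round, so a run costs
at most twice the number of senders.

For \textsc{Select}, the coordinator uses one broadcast to start
\textsc{Report}$(k+1)$ on all nodes, with keys $x_i=v_i$. In
Lemma~\ref{le:send}, $b$ is now the rank of the node. So the $k+1$ largest nodes
send, and the expected number of senders is at most $1+2(k+1)H_n$. At the end
$\beta=w_{k+1}$, and a node is in the top-$k$ set exactly if its value exceeds
$\beta$.

For \textsc{Detect}$(\theta)$, the nodes that refute $\theta$ run
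\textsc{Report}$(1)$ without being prompted, all with key $0$. If there are
none, nothing is sent. Otherwise those with the earliest slot send. In
Lemma~\ref{le:send}, $b$ is now the number of participants, so the expected
number of senders is at most $b(1/n+2/b)\le3$.
\end{proof}

Theorems~\ref{th:reduction} and~\ref{th:protocol} together give the main result.

\begin{theorem}\label{th:main}
In the model of Sect.~\ref{sec:model}, Algorithms~\ref{alg:monitor}
and~\ref{alg:report} solve Top-$k$-Position Monitoring without error, at an
expected cost of at most
\[
  \bigl(4(k+1)H_n+7\log(\Delta+1)+10\bigr)\cdot OPT\enspace.
\]
The competitive ratio against the optimal filter-based offline algorithm is thus
$\bigO{k\log n+\log\Delta}$, and in particular $\bigO{(\log\Delta+k)\log n}$.
\end{theorem}

We close with three remarks on the relation to~\cite{mmm15}.

\paragraph{Resources.}
A node only keeps its ID, value, key and slot, the round number, $\beta$,
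$\theta$ and its membership in $S$. Messages have the permitted length, because
every broadcast threshold is at most twice a current value. This is clear at the
start of a phase and after a refutation from inside $S$. After a refutation of
$\theta$ by $j\notin S$, we have $\max C\le2\theta+1<2v_j$. The model
of~\cite{mmm15} does not limit the number of rounds per time step. We use
$\bigO{\log n\cdot\log(\Delta+1)}$, whereas the original algorithm uses
$\bigO{k\log n}$.

\paragraph{Ties.}
If values may be equal and ties are broken by ID, apply the algorithm to the
distinct numbers $nv_i+i$. This map is increasing at each node, so filters
translate in both directions. The gap stays below $n(\Delta+1)$, and the ratio
is $\bigO{k\log n+\log(\Delta+1)}$.

\paragraph{The original algorithm.}
Theorem~4.4 of~\cite{mmm15} is phrased for the algorithm of that paper, and our
proof covers it as well. The integers in its interval $[T^-,T^+]$ play the role
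of $C$. This set starts as $[w_{k+1},w_k]\cap\mathbb Z$, loses only refuted
candidates, lies strictly on one side of its former midpoint after each
violation, and is reset when empty. The proof of Theorem~\ref{th:reduction}
therefore gives at most $OPT$ phases, each with at most $1+\log(\Delta+1)$ steps
that contain a violation. The algorithm calls its maximum or minimum protocol
$k+1$ times per reset and at most three times per such step; other steps are
free. That protocol, run with a bound $N\le n$ on the number of participants,
broadcasts once per round. Its senders are those of \textsc{Report}$(1)$ with
keys $v_i$ or $-v_i$ and with $N$ in place of $n$. By Lemma~\ref{le:send}, it
has at most $1+2H_N$ senders in expectation. The ratio
$\bigO{(\log\Delta+k)\log n}$ follows.

\section{Summary}
The competitive bound for Top-$k$-Position Monitoring follows from a binary
search and one inequality. The binary search charges each phase to a change of
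the offline filters. The inequality $\Pr[i\text{ sends}]\le1/n+2m/b$ sums to
$\bigO{k\log n}$ for selection, where $b$ runs through the ranks, and to a
constant for detection, where $b$ is the number of participants. The proof does
not use the high-probability bound or the lower bound for computing a maximum
given in~\cite{mmm15}, and we have not reproved them.

\end{document}
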